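# Sharp Query Exponents for Testing the Solvability of Affine Mixed Variational Inequalities with Lipschitz Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much must be known about a Lipschitz quasiconvex function in order to decide whether an affine mixed variational inequality on a compact convex subset of $\mathbb R^n$ is solvable. An oracle returns the value of the function and a normal to its sublevel set, and solvable problems must be told from problems without $\varepsilon$-solutions. For convex functions no query is needed. For quasiconvex functions, in fixed dimension and up to logarithmic factors, the worst-case number of queries is $\varepsilon^{-1}$ for positive definite matrices, $\varepsilon^{-2n/(n+2)}$ for symmetric positive semidefinite matrices ($n\ge2$), $\varepsilon^{-2}$ for positive semidefinite matrices ($n\ge7$), and $\varepsilon^{-(n+1)/2}$ for symmetric matrices which are copositive on the feasible set. The lower bounds hold for randomized methods, and the upper bounds are deterministic. Finally, the last lower bound persists on an unbounded set on which the asymptotic conditions of Iusem and Lara are satisfied.

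**Keywords** Mixed variational inequalities · Quasiconvexity · Oracle complexity · Copositive matrices · Asymptotic functions

**Mathematics Subject Classification** 90C26 · 90C33 · 90C60

## 1 Introduction

A mixed variational inequality is defined by an operator, a function $h$ and a convex set $K$. For convex $h$, solvability is well understood. If the data are continuous and $K$ is compact, then a solution exists (see [1,2]). If $K$ is unbounded, then existence is studied through the behavior of the data at infinity (see [3]).

Iusem and Lara [4] (see also [5]) developed the asymptotic approach for nonconvex functions. For convex $h$ and an affine operator whose matrix is symmetric and satisfies a copositivity assumption, they characterized the nonemptiness and compactness of the solution set. They closed by proposing the quasiconvex case, which they expected to be harder because adding a linear function destroys quasiconvexity. Later work gave convergent algorithms for classes of generalized convex problems (see [6,7]), but did not address the cost of recognizing whether a solution exists.

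That cost has been studied for other problems. Detecting a saddle point of an $N\times N$ matrix requires of the order of $N^2$ queries [8], whereas $O(N)$ queries suffice for a strict one (see [9]). Deciding whether a Minty variational inequality is solvable is coNP-complete, and [10] gives both this result and oracle lower bounds for locating Minty solutions. There the unknown object is the operator. In our problem the operator is affine and known, and the only unknown is a quasiconvex function, which by itself can be minimized with logarithmically many queries. We are not aware of earlier bounds in this setting.

In this paper, we measure how much harder the quasiconvex case is, for Lipschitz functions on compact sets and in the oracle model of [11]. The classes of matrices considered in [4] lead to four exponents, and we prove lower and upper bounds which match up to logarithmic factors (Theorem 3.1). For nonsymmetric semidefinite matrices they match when $n\ge7$. The lower bounds restrict every existence criterion which is evaluated from local information on $h$, whatever its form.

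Section 2 fixes the notation and recalls some geometric facts. Section 3 contains the main result, its proof, and a comparison with the asymptotic conditions of [4]. Section 4 records what remains open.

## 2 Preliminaries and Basic Definitions

We use the Euclidean norm. The closed ball with center $x$ and radius $\rho$ is $B(x,\rho)$, the closed unit ball of $\mathbb R^m$ is $\mathbb B^m$, and $e_1$ is the first canonical vector. We set $s_+:=\max\{s,0\}$.

A function $h:\mathbb R^n\to\mathbb R$ is quasiconvex if its sublevel sets are convex. For a closed and convex set $K$, we denote its asymptotic cone by $K^\infty$. If $h$ is Lipschitz, then its asymptotic and $q$-asymptotic functions are

$$h^\infty(u)=\liminf_{t\to+\infty}\frac{h(tu)}t,\qquad h^\infty_q(u)=\sup_{x\in\mathbb R^n}\ \sup_{t>0}\frac{h(x+tu)-h(x)}t .$$

As in [4], a matrix $A$, which need not be symmetric, is called:

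(a) positive definite, if $\langle Ax,x\rangle>0$ for all $x\ne0$;

(b) positive semidefinite, if $\langle Ax,x\rangle\ge0$ for all $x$;

(c) $K$-copositive+, if $\langle Ax,x\rangle\ge0$ on $K$, with equality only at points where $Ax=0$.

We use the following classical facts.

(F1) A closed halfspace whose boundary contains the centroid of a convex body contains at most the fraction $1-1/e$ of its volume [12].

(F2) Fix $m\ge1$. For $0<s\le1$, the ball $\mathbb B^m$ contains at least $c_ms^{-m}$ points at mutual distance at least $s$, where $c_m>0$. The unit sphere contains at least $c_ms^{1-m}$ such points, and it has an $s$-net with $O(s^{1-m})$ points.

(F3) There exist $C_0\ge3$ and a map $u$ from $[0,1]$ onto the unit sphere of $\mathbb R^3$ such that $\|u(s)-u(t)\|^2\le C_0|s-t|$. It suffices to compose Hilbert's curve (see [13]) with a Lipschitz map of the square onto the sphere.

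## 3 Quasiconvex Mixed Variational Inequalities

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, $A\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$. Let $h:\mathbb R^n\to\mathbb R$ be quasiconvex and $L$-Lipschitz, with $L>0$. We consider the problem

$$\text{find }\bar x\in K:\quad\langle A\bar x+a,y-\bar x\rangle+h(y)-h(\bar x)\ge0,\quad\forall\,y\in K,\tag{1}$$

with solution set $S(A;h;K)$. Define

$$g(x,y):=\langle Ax+a,x-y\rangle+h(x)-h(y),\qquad G(x):=\sup_{y\in K}g(x,y).$$

The gap function $G$ is nonnegative on $K$ and vanishes exactly at the solutions. A point $x\in K$ with $G(x)\le\varepsilon$ is an *$\varepsilon$-solution*.

An *oracle* for $h$ returns, at any $x\in\mathbb R^n$, the value $h(x)$ and a unit vector $\nu$ such that

$$h(y)<h(x)\ \Longrightarrow\ \langle\nu,y-x\rangle<0.\tag{2}$$

Such a vector exists because the strict sublevel set is open and convex.

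**Definition 3.1** An *$\varepsilon$-test* for $(A,a,K,L)$ is a possibly randomized method which knows these data and $\varepsilon$, and queries an oracle for $h$. For every $h$ as above and every oracle for it, the method must answer, with probability at least $2/3$, "yes" if $S(A;h;K)\neq\emptyset$ and "no" if there is no $\varepsilon$-solution. We denote by $Q(\varepsilon)$ the least worst-case number of queries of an $\varepsilon$-test.

Only queries are counted. Our main result is the following.

**Theorem 3.1** *Consider one of the following classes.*

| | Matrix $A$ | Dimension | Exponent $\alpha$ |
|---|---|---|---|
| (i) | positive definite | $n\ge1$ | $1$ |
| (ii) | symmetric and positive semidefinite | $n\ge2$ | $2n/(n+2)$ |
| (iii) | positive semidefinite | $n\ge7$ | $2$ |
| (iv) | symmetric and $K$-copositive+ | $n\ge1$ | $(n+1)/2$ |

*(a) There exist data $(A,a,K)$ in the class, with $K$ compact, and $c>0$, all independent of $\varepsilon$, such that $Q(\varepsilon)\ge c\,\varepsilon^{-\alpha}$ for $L=5$ and all small $\varepsilon>0$.*

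*(b) For all fixed data in the class with $K$ compact, and all $L$, there is a deterministic $\varepsilon$-test with $O(\varepsilon^{-\alpha}\log^2(1/\varepsilon))$ queries. It returns an $\varepsilon$-solution whenever it answers "yes".*

### 3.1 Lower Bounds

Write $x=(\sigma,z)\in\mathbb R\times\mathbb R^{n-1}$. We define $h$ by prescribing its level sets. A *profile* is a continuous function $(\lambda,z)\mapsto\kappa_\lambda(z)$ on $\mathbb R\times\mathbb R^{n-1}$ such that:

$(\kappa1)$ every $\kappa_\lambda$ is convex and $2$-Lipschitz;

$(\kappa2)$ $\lambda\mapsto\kappa_\lambda(z)-\lambda/2$ is nonincreasing for every $z$.

**Lemma 3.1** *For a profile $\kappa$, the equation $\sigma=\lambda-\kappa_\lambda(z)$ has a unique solution $\lambda=:h(\sigma,z)$. The function $h$ is quasiconvex, $5$-Lipschitz and strictly increasing in $\sigma$.*

*Proof* The continuous function $\lambda\mapsto\lambda-\kappa_\lambda(z)$ increases at rate at least $1/2$, so it is an increasing bijection of $\mathbb R$. The set $\{h\le\lambda\}=\{(\sigma,z):\sigma+\kappa_\lambda(z)\le\lambda\}$ is convex. If $\lambda=h(\sigma,z)\le\lambda'=h(\sigma',z')$, then

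$$\tfrac12(\lambda'-\lambda)\le\lambda'-\kappa_{\lambda'}(z)-\sigma\le|\sigma'-\sigma|+2\|z'-z\|.$$

Hence $h$ is Lipschitz with constant $2\sqrt5<5$. □

We set $f(x):=h(x)-\sigma=\kappa_{h(x)}(z)$. At the point $X(\lambda,z):=(\lambda-\kappa_\lambda(z),z)$ we have $h=\lambda$ and $f=\kappa_\lambda(z)$.

All our examples share one construction for the levels $\lambda\ge2$. Define

$$\ell_p(z):=\langle p,z\rangle+\tfrac12(1-\|p\|^2),\qquad\omega(z):=\max_{\|p\|\le2}\ell_p(z).$$

Then $\omega$ is convex and $2$-Lipschitz, $\frac12\le\omega(z)\le\frac12+2\|z\|$, and $\omega(z)=\frac12(1+\|z\|^2)$ for $\|z\|\le2$.

Take $0<r\le1$ and $\delta>0$ with $\theta:=\sqrt{\delta/r}\le1/3$. Let $u_1,\dots,u_M$ be points of the unit ball at mutual distance at least $3\theta$. On $B(0,2)$ we have $\omega(z)-\ell_{u_i}(z)=\frac12\|z-u_i\|^2$. By convexity,

$$Z_i:=\{z:r\ell_{u_i}(z)\ge r\omega(z)-\delta\}=B(u_i,\sqrt2\,\theta),$$

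and these balls are pairwise disjoint.

The *tent* on a compact interval $I$ is the function $\lambda\mapsto\frac12\operatorname{dist}(\lambda,\mathbb R\setminus I)$. Its height is a quarter of the length of $I$. Set $N:=\lfloor1/(5\delta)\rfloor$, and fix disjoint closed intervals $I_1,\dots,I_N\subset\,]2,3[$ of length $4\delta$. For $i=1,\dots,M$, let $b_i$ be either zero or the tent on one of the $I_j$. In the second case we say that *row $i$ has a hole*. Define

$$W_\lambda(z):=\max\Big\{r\omega(z)-\delta,\ \max_i\big(r\ell_{u_i}(z)-b_i(\lambda)\big)\Big\}.$$

Since the $Z_i$ are disjoint and the tents have height $\delta$, we have:

(W1) $r/4\le r\omega-\delta\le W_\lambda\le r\omega$.

(W2) If row $i$ has no hole, then $W_\lambda\ge r\ell_{u_i}$ for all $\lambda$.

(W3) If every row has a hole, then for each $z$ there is $\lambda\in[2,3]$ with $W_\lambda(z)=r\omega(z)-\delta$.

Each example supplies a continuous family $V_\lambda$, $\lambda\le1$, which satisfies $(\kappa1)$, $(\kappa2)$ and $W_2-V_1\le1/2$. Then

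$$\kappa_\lambda:=\begin{cases}V_\lambda,&\lambda\le1,\\(2-\lambda)V_1+(\lambda-1)W_2,&1\le\lambda\le2,\\W_\lambda,&\lambda\ge2\end{cases}\tag{3}$$

is a profile. Any common lower bound for all $V_\lambda$ and $W_\lambda$ is a lower bound for all $\kappa_\lambda$.

In a *negative instance*, every row has a hole. A *positive instance* is obtained from a negative one by deleting the hole of one row $i$. In Proposition 3.2 we also subtract from $V$ the tent on one of $N$ intervals $J_{i1},\dots,J_{iN}$. There the $MN$ closed intervals $J_{ij}\subset[0,1[$ are fixed and pairwise disjoint.

The next lemma uses the standard hard distribution for AND–OR trees (see [14]; compare [8]).

**Lemma 3.2** *A randomized method which tells positive from negative instances with probability at least $2/3$, for every oracle, needs at least $MN/15$ queries.*

*Proof* Since $h$ is strictly increasing in $\sigma$, each $x$ lies in the closure of the open convex set $\{h<h(x)\}$. Thus the unit vectors satisfying (2) depend only on the germ of $h$ at $x$. We choose an oracle whose answer depends only on that germ.

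To each set $[\lambda_0,\lambda_1]\times Z$ of the form $I_j\times Z_i$ or $J_{ij}\times\mathbb R^{n-1}$ we associate the *cell*

$$\{(\sigma,z):z\in Z,\ \lambda_0\le h(\sigma,z)\le\lambda_1\}=\{(\sigma,z):z\in Z,\ \lambda_0-\kappa_{\lambda_0}(z)\le\sigma\le\lambda_1-\kappa_{\lambda_1}(z)\}.$$

All tents vanish at $\lambda_0$ and $\lambda_1$, so the cells do not depend on the instance. They are closed and pairwise disjoint. Outside them, $h$ does not depend on the instance. In a cell, $h$ depends only on whether the corresponding tent is present. Hence a query reveals at most this one bit, for the cell containing the queried point.

Suppose that at most $q$ queries are made. Fix the random choices of the method, and run it on a negative instance whose holes are independent and uniformly distributed. While fewer than $N/2$ cells of a row have been visited, a query discovers its hole with conditional probability at most $2/N$. At most $2q/N$ rows receive $N/2$ queries or more. So the expected number of discovered holes is at most $4q/N$.

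Now form a positive instance by choosing $i$, and $j$ if it is needed, uniformly and independently. The two runs coincide unless the first visits the cell of the deleted hole or the cell of $J_{ij}$. This has probability at most $4q/(MN)+q/(MN)$. Averaging over the random choices of the method gives $5q/(MN)\ge1/3$. □

In each of the next three proofs we take $\delta=20\varepsilon$ small. We show that positive instances are solvable and that $G\ge\delta/10$ on $K$ for negative instances. Then $Q(\varepsilon)\ge MN/15$ for $L=5$.

The first example uses the $n$-dimensional version of the matrix in [4, Example 3.3].

**Proposition 3.1** *If $n\ge2$, $A=\operatorname{diag}(1,-1,\dots,-1)$, $a=-4e_1$ and $K=[2,7]\times\mathbb B^{n-1}$, then $Q(\varepsilon)\ge c\,\varepsilon^{-(n+1)/2}$. If $n\geq 1$, $A=I$, $a=-4e_1$ and $K=[2,7]\times\{0\}$, then $Q(\varepsilon)\ge c\,\varepsilon^{-1}$.*

*Proof* Consider the first case. After a translation by $-4e_1$, we have $a=0$ and $K=[-2,3]\times\mathbb B^{n-1}$. Take $r=1$ and $V_\lambda=\omega$. By (F2), we may take $M$ of the order of $\delta^{-(n-1)/2}$. For $x=(\sigma,z)$ and $y=(\sigma',z')$,

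$$g(x,y)=(\sigma+1)(\sigma-\sigma')+\langle z,z'-z\rangle+f(x)-f(y).\tag{4}$$

We always have $f(x)\ge\omega(z)-\delta$. If $x\in K$ and $\sigma\le0$, then $\sigma+\omega(z)\le1$, so $f(x)=\omega(z)$.

In a positive instance, let $i$ be the row without a hole and set $\bar x:=(-1,u_i)$. By (W2), $\kappa_\lambda\ge\ell_{u_i}$ for all $\lambda$. Thus $g(\bar x,y)=\ell_{u_i}(z')-f(y)\le0$, and $\bar x$ is a solution.

In a negative instance, fix $x\in K$ and set $y_1:=(-2,z)$. By (W3), there is $y_2=(\sigma_2,z)$ with $1\le\sigma_2\le3$ and $f(y_2)=\omega(z)-\delta$. If $\sigma>0$, then $g(x,y_1)\ge2-\delta$. If $\sigma\le0$, then, with $\xi:=\sigma+1$,

$$g(x,y_1)=\xi(1+\xi),\qquad g(x,y_2)=\delta-\xi(\sigma_2-\sigma).$$

The first number is at least $\delta/5$ if $\xi\ge\delta/5$. The second is at least $\delta$ if $\xi\le0$. It is at least $\delta/5$ if $0<\xi<\delta/5$, since then $\sigma_2-\sigma\le4$. Hence $G(x)\ge\delta/5$.

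In the second case, take $M=1$ and $u_1=0$. Formula (4) still holds on $K$, where $z=z'=0$, and the same argument applies. □

For a symmetric semidefinite matrix, all solutions have the same image under $A$ (see [4, Proposition 3.2]), and they minimize a potential. The next construction therefore hides a small dip of that potential in addition to the holes. The choice of $r$ makes the two equally hard to find.

**Proposition 3.2** *If $n\ge3$, $A=\operatorname{diag}(0,1,\dots,1)$, $a=-e_1$ and $K=[-2,3]\times\mathbb B^{n-1}$, then $Q(\varepsilon)\ge c\,\varepsilon^{-2n/(n+2)}$.*

*Proof* Take $r:=\delta^{n/(n+2)}$, so that $\theta=\delta^{1/(n+2)}$. By (F2), we may choose the $u_i$ on the unit sphere, with $M=\lfloor c_0\theta^{2-n}\rfloor$ for a fixed $c_0\in\,]0,1/4]$. Then $MN$ is of the order of $\delta^{-2n/(n+2)}$, and

$$Mr^2\le\delta/4,\qquad Mr\to0,\qquad r^2/\delta\to0\quad\text{as }\delta\to0.\tag{5}$$

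Set $J_i:=[(i-1)/M,(i-\frac12)/M]$. Let $\gamma$ be a curve on the sphere $\{\|z\|=r\}$ which equals $-ru_i$ on $J_i$, follows shortest arcs at constant speed between these intervals, and is constant before $J_1$ and after $J_M$. Its speed is at most $2\pi Mr\le1/2$.

By (5), the length of $J_i$ is at least $2r^2/\delta>8r^2N$. So $J_i$ contains disjoint closed intervals $J_{i1},\dots,J_{iN}$ of length $8r^2$. Define

$$V_\lambda(z):=\|z-\gamma(\lambda)\|-t(\lambda).$$

Here $t=0$ in a negative instance. In a positive instance, $t$ is the tent, of height $2r^2$, on one of the intervals $J_{ij}$, where $i$ is the row without a hole.

Since $\gamma$ is constant on the support of $t$, the family $V$ is $\frac12$-Lipschitz in $\lambda$. Moreover, $W_2(z)-V_1(z)\le\frac32r+(2r-1)\|z\|\le\frac12$ for $r\le1/3$. So (3) is a profile. In this example,

$$g(x,y)=\langle z,z-z'\rangle+f(x)-f(y).$$

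In a positive instance, let $\bar\lambda$ be the midpoint of $J_{ij}$ and set $\bar x:=X(\bar\lambda,-ru_i)\in K$. Then $f(\bar x)=-2r^2$ and

$$g(\bar x,y)=r\langle u_i,z'\rangle-r^2-f(y).$$

It suffices to show that $\kappa_\lambda(z')\ge r\langle u_i,z'\rangle-r^2$ for all $\lambda$. For $W_\lambda$, this follows from (W2). For $V_\lambda$, we have

$$V_\lambda(z')-r\langle u_i,z'\rangle\ge-r\langle u_i,\gamma(\lambda)\rangle-t(\lambda).$$

Outside $J_{ij}$, the right-hand side is at least $-r^2$ because $t=0$. On $J_{ij}$, it equals $r^2-t(\lambda)\ge-r^2$. Hence $\bar x$ is a solution.

In a negative instance, fix $x\in K$. The definition of $V$ and (W1) give $f(x)\ge\frac14(r-\|z\|)_+$. Choose a unit vector $z'$ with $\langle z,z'\rangle=-\|z\|$. By (W3), there is $y_1=X(\lambda,z')\in K$ with $f(y_1)=r-\delta$. Also, $y_2:=(0,\gamma(0))\in K$ satisfies $f(y_2)=0$. Thus

$$g(x,y_1)\ge\|z\|-r+\delta,\qquad g(x,y_2)\ge\tfrac14(r-\|z\|)_+-\tfrac14r^2.$$

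If $\|z\|\ge r-\delta/2$, the first number is at least $\delta/2$. Otherwise the second is at least $\delta/8-r^2/4\ge\delta/10$, by (5). □

Without symmetry, the radius $r$ can be kept fixed. The candidates for a solution then lie along a space-filling curve.

**Proposition 3.3** *Write $x=(\sigma,z,w)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$. If $Ax=(0,-w,z)$, $a=-e_1$ and $K=[-2,3]\times\mathbb B^3\times\mathbb B^3$, then $Q(\varepsilon)\ge c\,\varepsilon^{-2}$.*

*Proof* The profile is now a function of $(z,w)$, while $W_\lambda$ depends only on $z$. Lemma 3.2 applies with $Z_i\times\mathbb R^3$ in place of $Z_i$.

Take $u$ and $C_0$ from (F3), extend $u$ by $u(0)$ to negative arguments, and set $r:=1/C_0$. Choose the $u_i$ on the unit sphere of $\mathbb R^3$, with $M$ of the order of $\theta^{-2}=r/\delta$. For $\lambda\le1$, define

$$P_\lambda(w):=\max_{\lambda\le s\le1}\Big\{r-\langle u(s),w\rangle-\frac{s-\lambda}2\Big\},\qquad V_\lambda(z,w):=\|z\|+P_\lambda(w)_+ .$$

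The family $V$ is continuous and satisfies $(\kappa1)$. It satisfies $(\kappa2)$ because $P_\lambda(w)-\lambda/2$ is the maximum of a fixed function over a shrinking interval. Also, $W_2-V_1\le r/2+(2r-1)\|z\|\le1/2$.

Taking $s=\lambda$ gives $P_\lambda(w)\ge r-\|w\|$. By (F3),

$$P_\lambda(ru(\lambda))=\max_{\lambda\le s\le1}\tfrac12\big\{r\|u(s)-u(\lambda)\|^2-(s-\lambda)\big\}=0.$$

Hence $f$ vanishes at the points $x_\lambda:=(\lambda,0,ru(\lambda))\in K$, $0\le\lambda\le1$. For $y=(\sigma',z',w')$,

$$g(x,y)=\langle w,z'\rangle-\langle z,w'\rangle+f(x)-f(y).$$

In a positive instance, choose $\lambda\in[0,1]$ with $u(\lambda)=u_i$, where row $i$ has no hole. By (W2) and the definition of $V$, we get $g(x_\lambda,y)=r\langle u_i,z'\rangle-f(y)\le0$ for all $y$.

In a negative instance, fix $x\in K$, and note that $f(x)\ge\frac14(r-\|w\|)_+$. Choose a unit vector $z'$ with $\langle w,z'\rangle=\|w\|$. By (W3), there is $y=(\sigma',z',0)\in K$ with $f(y)=r-\delta$. So $G(x)\ge\|w\|-r+\delta$. Next, choose $\lambda\in[0,1]$ with $\langle z,u(\lambda)\rangle\le0$. Then $G(x)\ge g(x,x_\lambda)\ge\frac14(r-\|w\|)_+$. The two estimates give $G(x)\ge\delta/8$. □

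*Proof of Theorem 3.1(a)* The second part of Proposition 3.1 gives (i), (ii) for $n=2$, and (iv) for $n=1$. Its first part gives (iv) for $n\geq2$, since $\langle Ax,x\rangle\ge3$ on $K$. Proposition 3.2 gives (ii) for $n\ge3$. Proposition 3.3 gives (iii) for $n=7$, since its matrix is skew-symmetric. For $n>7$, we add coordinates which vanish on $K$ and on which $h$ does not depend, and we extend $A$ and $a$ by zeros. □

### 3.2 Upper Bounds

In this subsection $K$ is compact, and $D$ is a nonempty compact convex set of diameter at most $\Delta$. The first lemma restates the center of gravity method of Levin and Newman (see [11]).

**Lemma 3.3** *Let $0<\eta\le\Delta$. One can choose points $c_1,\dots,c_m\in D$, with $m\le1+3n\log(\Delta/\eta)$, receiving an arbitrary vector $\nu_k$ after each choice $c_k$, so that*

$$\forall\,z\in D,\ \exists\,k:\quad\langle\nu_k,z-c_k\rangle\ge-\eta\|\nu_k\|.\tag{6}$$

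*Proof* We work in the affine hull of $D$. Set $D_1:=D$, and let $c_k$ be the centroid of $D_k$. If $\langle\nu_k,\cdot\rangle$ is constant on $D$, then (6) holds and we stop. Otherwise, set $D_{k+1}:=\{z\in D_k:\langle\nu_k,z-c_k\rangle\le0\}$.

By (F1), after $m>3n\log(\Delta/\eta)$ steps the volume of $D_{m+1}$ is smaller than that of $z+(\eta/\Delta)(D-z)\subset D$. So some point $z'$ of the latter set satisfies $\langle\nu_k,z'-c_k\rangle>0$ for some $k$. Since $\|z'-z\|\le\eta$, (6) follows. □

Let $0<\delta\le\Delta$. We use two kinds of subroutines, which are called at points $c\in D$.

- A *separator* for a set $C\subset D$ either *accepts* $c$, or returns $\nu$ with $\langle\nu,z-c\rangle<-\delta\|\nu\|$ for all $z\in C$.
- A *minorant routine* for $\Phi:D\to\mathbb R$ returns an affine function $l$ with $l\le\Phi$ on $D$, $l(c)\ge\Phi(c)-\delta$ and $\|\nabla l\|\le\Lambda$, where $\Lambda$ is fixed.

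Part (b) below adapts the polytope approximation of Dudley [15] and of Bronshtein and Ivanov [16].

**Lemma 3.4** *Suppose that a separator for a nonempty set $C\subset D$ is given.*

*(a) With $O(n\log(2\Delta/\delta))$ calls to it and to a minorant routine for $\Phi$, one finds an accepted point $y$ with $\Phi(y)\le\inf_C\Phi+(1+\Lambda)\delta$.*

*(b) Let $D$ lie in a ball of radius $\rho\ge\delta$ in a space of fixed dimension $d\ge1$. With $O((\rho/\delta)^{(d-1)/2}\log(2\rho/\delta))$ calls, one finds accepted points whose convex hull $P$ satisfies $C\subset P+B(0,3\delta)$.*

*Proof* (a) Apply Lemma 3.3 with $\eta=\delta$. If $c_k$ is not accepted, let $\nu_k$ be the vector returned by the separator. Otherwise, let $\nu_k:=\nabla l_k$, where $l_k$ is the minorant at $c_k$. For $z\in C$, the index in (6) must belong to an accepted point, and then $\Phi(z)\ge l_k(z)\ge l_k(c_k)-\Lambda\delta$. We take for $y$ the accepted point with the least value $l_k(c_k)$.

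(b) Let $\{p_k\}$ be a $\sqrt{\rho\delta}$-net of the concentric sphere of radius $3\rho$, as in (F2). Apply (a) to each function $\|\cdot-p_k\|$, obtaining $y_k$. Let $P$ be the convex hull of the $y_k$.

Take $z\in C\setminus P$ and set $t:=\operatorname{dist}(z,P)$. There is a unit vector $v$ with $\langle v,z-y\rangle\ge t$ for all $y\in P$. The ray $z+\mathbb R_+v$ meets the sphere at distance at least $2\rho$ from $z$. Choose $p_k$ within $\sqrt{\rho\delta}\le\rho$ of the meeting point. Then $s:=\langle v,p_k-z\rangle\ge\rho$, and

$$s+t\le\|p_k-y_k\|\le\|p_k-z\|+2\delta\le\sqrt{s^2+\rho\delta}+2\delta\le s+3\delta.$$

Hence $t\le3\delta$. □

If $C$ is empty, these procedures obey the same bounds on the number of calls, but they may return no point. We now minimize $h+\Phi$ by enumerating the levels of $h$, a familiar device in low-rank nonconvex optimization (see [17]).

**Lemma 3.5** *With $O(n(\Delta/\delta)\log(2\Delta/\delta))$ queries and calls to a minorant routine for $\Phi$, one minimizes $h+\Phi$ on $D$ with error at most $(2L+\Lambda+2)\delta$.*

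*Proof* Fix $x_0\in D$. For integers $|j|\le\Delta/\delta+2$, set

$$\lambda_j:=h(x_0)+jL\delta,\qquad C_j:=\{z\in D:h(z)\le\lambda_j-L\delta\}.\tag{7}$$

A separator for $C_j$ accepts $c$ if $h(c)\le\lambda_j$, and otherwise returns the vector $\nu$ of the oracle. Indeed, in the second case $h(z+\delta\nu)\le\lambda_j<h(c)$ for $z\in C_j$, so (2) gives $\langle\nu,z-c\rangle<-\delta$.

Every $z\in D$ belongs to some $C_j$ with $\lambda_j\le h(z)+2L\delta$. Apply Lemma 3.4(a) for every $j$. One of the resulting points has error at most $(2L+\Lambda+1)\delta$. The values of $\Phi$ at these points are known within $\delta$, which gives the result. □

To construct an $\varepsilon$-test, it suffices to compute a *candidate*: a point $x\in K$ such that $G(x)\le\varepsilon/2$ whenever (1) is solvable. Indeed, Lemma 3.5 with $\Phi=\langle Ax+a,\cdot\rangle$ finds $y\in K$ with $g(x,y)\ge G(x)-\varepsilon/2$, using $O(n\varepsilon^{-1}\log(1/\varepsilon))$ queries. We answer "yes" exactly when $g(x,y)\le\varepsilon/2$, and then $x$ is an $\varepsilon$-solution.

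**Proposition 3.4** *For every matrix $A$, a candidate can be computed with $O(\varepsilon^{-(n+1)/2}\log(1/\varepsilon))$ queries. If $A$ is positive semidefinite, then $O(n^2\varepsilon^{-2}\log^2(1/\varepsilon))$ queries suffice.*

*Proof* Take $D=K$, and let $\delta$ be a small constant multiple of $\varepsilon$. Applying Lemma 3.4(b) to each set in (7), we get polytopes $P_j\subset\{h\le\lambda_j\}$ with $C_j\subset P_j+B(0,3\delta)$. The known function

$$\hat h(x):=\min_{j:P_j\ne\emptyset}\{\lambda_j+L\operatorname{dist}(x,P_j)\}$$

satisfies $h\le\hat h\le h+5L\delta$ on $K$. Its gap function differs from $G$ by at most $5L\delta$, so any minimizer of that gap function is a candidate.

If $A$ is positive semidefinite, write $G=h+\Phi$ with

$$\Phi(x)=\max_{y\in K}\{\langle Ax+a,x-y\rangle-h(y)\}.$$

The expression in braces is a convex quadratic function of $x$. At $x=c$, Lemma 3.5 finds a maximizer $y$ within $\delta$, using $O(n\delta^{-1}\log(1/\delta))$ queries. The tangent at $c$ to the corresponding quadratic function provides a minorant routine for $\Phi$. A second application of Lemma 3.5 minimizes $G$ within $O(\delta)$. □

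In the definite case we localize the solution, so that fewer levels of $h$ have to be examined.

**Proposition 3.5** *If $\langle Av,v\rangle\ge\mu\|v\|^2$ for all $v$, with $\mu>0$, then a candidate can be computed with $O(n^2\varepsilon^{-1}\log(1/\varepsilon))$ queries.*

*Proof* Suppose that a solution $\bar x$ lies in $D:=K\cap B(x_0,\rho)$, where $x_0\in K$. We find $x_1\in D$ with $\|\bar x-x_1\|\le\rho/2$.

Set $\tau:=\mu\rho^2/8$, and apply Lemma 3.3 with $\Delta=2\rho$ and $\eta:=\mu\rho/(16\|A\|)$. This takes $O(n)$ steps. At $c_k$, use Lemma 3.5 to find $y_k$ which minimizes $h+\langle Ac_k+a,\cdot\rangle$ on $D$ within $\tau$, and reply with $\nu_k:=A^\top(c_k-y_k)$. Define

$$q_k(z):=\langle A(z-c_k),z-y_k\rangle\ge\langle\nu_k,z-c_k\rangle,\qquad q:=\max_kq_k.$$

Since $\eta\|\nu_k\|\le\tau$, (6) gives $q\ge-\tau$ on $D$. On the other hand,

$$q_k(\bar x)=g(\bar x,y_k)+\big[h(y_k)-h(\bar x)+\langle Ac_k+a,y_k-\bar x\rangle\big]\le\tau.$$

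The function $q$ is known, and $q-\mu\|\cdot\|^2$ is convex. So its minimizer $x_1$ on $D$ satisfies

$$\mu\|\bar x-x_1\|^2\le q(\bar x)-q(x_1)\le2\tau=\mu\rho^2/4.$$

Start with $\rho\ge\operatorname{diam}K$, and repeat until $\rho$ is a small constant multiple of $\varepsilon$. Since $G$ is Lipschitz on $K$, the last center is a candidate. A stage costs $O(n^2\rho^{-1}\log(1/\varepsilon))$ queries, and summing the geometric series gives the bound. All steps are defined even if no solution exists. □

**Proposition 3.6** *If $A$ is symmetric and positive semidefinite of rank $d\ge1$, then a candidate can be computed with $O(\varepsilon^{-2(d+1)/(d+3)}\log^2(1/\varepsilon))$ queries.*

*Proof* Let $\delta\le1$ be a small constant multiple of $\varepsilon$, and set $r:=\delta^{(d+1)/(d+3)}$. Then $r^2\le\delta\le r$. Put $R:=1+\operatorname{diam}K$, and suppose that $\bar x$ is a solution.

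*Step 1.* The potential $E(x):=h(x)+\frac12\langle Ax,x\rangle+\langle a,x\rangle$ satisfies

$$E(y)-E(\bar x)=-g(\bar x,y)+\tfrac12\langle A(y-\bar x),y-\bar x\rangle,$$

and both terms on the right are nonnegative for $y\in K$. By Lemma 3.5, we find $x_1\in K$ which minimizes $E$ within $r^2$, using $O(r^{-2}\log(1/\delta))$ queries. With $\bar p:=A(\bar x-x_1)$, it follows that

$$0\le-g(\bar x,x_1)\le r^2,\qquad\|\bar p\|\le\sqrt{2\|A\|}\,r\le\rho:=(1+\|A\|)r.\tag{8}$$

*Step 2.* The function $\Psi(p):=\max_{y\in K}\{g(x_1,y)+\langle p,x_1-y\rangle\}$ is convex and $R$-Lipschitz. Direct substitution gives

$$G(x)=g(x,x_1)+\Psi(A(x-x_1)).\tag{9}$$

Let $D$ be the ball of radius $\rho$ about $0$ in the range of $A$, and set $C:=\{p\in D:\Psi(p)\le\delta\}$. By (8) and (9), $\bar p\in C$.

We build a separator for $C$. At $c\in D$, Lemma 3.5 finds $y\in K$ for which $l(p):=g(x_1,y)+\langle p,x_1-y\rangle$ satisfies $l(c)\ge\Psi(c)-\delta$. This takes $O(\delta^{-1}\log(1/\delta))$ queries. Accept $c$ if $l(c)\le(1+R)\delta$. Otherwise, return $\nu:=x_1-y$, for which

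$$\langle\nu,p-c\rangle=l(p)-l(c)<-R\delta\le-\delta\|\nu\|,\quad\forall\,p\in C.$$

Lemma 3.4(b) now gives a polytope $P$ with $\Psi\le(2+R)\delta$ on $P$ and $\operatorname{dist}(\bar p,P)\le3\delta$. If no point is accepted, then (1) is unsolvable and any point of $K$ is a candidate.

*Step 3.* Set $U(x):=g(x,x_1)+R\operatorname{dist}(A(x-x_1),P)$. By (9), $G\le U+(2+R)\delta$. By (8), $U(\bar x)\le3R\delta$. The function $U-h$ is known, convex, and Lipschitz on $K$ uniformly in $\delta$. So Lemma 3.5 finds $x\in K$ with $G(x)=O(\delta)$, using $O(\delta^{-1}\log(1/\delta))$ queries.

The total cost is $O\big((r^{-2}+(r/\delta)^{(d-1)/2}\delta^{-1})\log^2(1/\delta)\big)$. Both terms in the inner parentheses equal $\delta^{-2(d+1)/(d+3)}$. □

*Proof of Theorem 3.1(b)* Proposition 3.5 gives (i), and Proposition 3.4 gives (iii) and (iv). For (ii), let $d$ be the rank of $A$. If $d=n$, use (i). If $1\le d\le n-1$, use Proposition 3.6 and $2(d+1)/(d+3)\le2n/(n+2)$. If $d=0$, then minimizing $h+\langle a,\cdot\rangle$ by Lemma 3.5 yields a candidate. □

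### 3.3 A Comparison with Asymptotic Conditions

Assumption $(A0)$ of [4] requires that $K^\infty$ have a compact base, and that $A$ be symmetric and copositive+ on a conic enlargement of $K^\infty$. Assumption $(h0)$ holds for every Lipschitz function. Under $(A0)$, and for convex $h$, [4, Corollary 3.3] states that $S(A;h;K)$ is nonempty and compact if and only if

$$h^\infty(u)+\langle a,u\rangle>0,\quad\forall\,u\in(K^\infty\cap\operatorname{Ker}A)\setminus\{0\}.\tag{10}$$

For quasiconvex functions, this information does not remove the largest of our lower bounds.

**Corollary 3.1** *Let $n\ge2$, $A=\operatorname{diag}(1,-1,\dots,-1)$, $a=-4e_1$ and $K=[2,+\infty[\,\times\,\mathbb B^{n-1}$, so that $K^\infty=\mathbb R_+e_1$. Consider the $5$-Lipschitz quasiconvex functions with $h^\infty(e_1)=1$ and $h_q^\infty(e_1)=2$. Conditions $(A0)$, $(h0)$ and (10) hold for all of them. Yet, for small $\varepsilon$, an $\varepsilon$-test restricted to these functions needs at least $c\,\varepsilon^{-(n+1)/2}$ queries.*

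*Proof* The quadratic form of $A$ is positive near $e_1$, and $\operatorname{Ker}A=\{0\}$. So the three conditions hold. The proof of Proposition 3.1 does not use the upper bound on $\sigma$ in $K$, and hence applies to the present set.

For the instances in that proof, $f$ is bounded on $\mathbb Re_1$, so $h^\infty(e_1)=1$. By $(\kappa2)$, $h_q^\infty(e_1)\le2$. For small $\varepsilon$ we have $M\ge2$, so every instance has a row $i$ with a hole. For $\lambda\ge2$, $\kappa_\lambda(u_i)=\omega(u_i)-b_i(\lambda)$. On the descending side of the tent, $h(\cdot,u_i)$ therefore has slope $2$. Thus $h_q^\infty(e_1)=2$. □

**Remark 3.1** (i) The proof of [4, Theorem 3.2] uses the solvability of (1) on compact truncations of $K$. This comes from the mixed variational inequality property of [1], which is not among the printed hypotheses of that theorem. It is not automatic for affine operators, as the concave example preceding [4, Definition 3.1] already shows. Corollary 3.1 shows that it cannot be dropped for Lipschitz quasiconvex functions either. Theorem 3.1 gives the worst-case cost of checking solvability on a single compact set.

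(ii) The equilibrium result [2, Theorem 2] gives existence on compact sets when $y\mapsto\langle Ax+a,y\rangle+h(y)$ is quasiconvex for every $x\in K$. No query is then needed. Our lower bounds are thus due entirely to the loss of quasiconvexity under linear perturbations.

(iii) In Proposition 3.5 and in the second part of Proposition 3.4, the implied constants depend only on $L$, $\|A\|$, $\|a\|$, $\max_{x\in K}\|x\|$ and, where it occurs, $\mu$. The number of queries is therefore polynomial in $n$ and $1/\varepsilon$ for all positive semidefinite matrices. By Proposition 3.2, no exponent smaller than $2$ is valid in all dimensions, even for symmetric ones.

## 4 Conclusions

We determined, up to logarithmic factors, the number of queries needed to test the solvability of affine mixed variational inequalities with Lipschitz quasiconvex functions on compact sets, for four classes of matrices. In contrast with the convex case, the conditions at infinity of [4] do not decide solvability. Positive semidefiniteness keeps the exponent at most $2$, while copositivity allows it to grow linearly with the dimension.

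We have not determined the logarithmic factors. We have also not determined the exponent for nonsymmetric positive semidefinite matrices when $2\le n\le6$, where our results place it between $2n/(n+2)$ and $\min\{2,(n+1)/2\}$.
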